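# Undecidability of the Long Run Equilibrium of a Genetic Algorithm with a Large Population and Rare Mutations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the limit distribution of a Simple Genetic Algorithm (GA) with state dependent fitness when the mutation probability $\mu$ tends to zero and the population size $n$ is at least a suitable power of $1/\mu$. Dawid asked how much weight each homogeneous state receives, and conjectured that the weight goes to the locally stable ones. We show first that, if the weight does concentrate on homogeneous states, the local stability inequalities for one point and uniform crossover hold in an averaged form. Our main result is that the weights cannot be computed. For one fixed string length $l$ we construct a family of symmetric two player games with integer payoffs and two distinguished Nash equilibria, which are not strict. In each game, for $n\ge\mu^{-l-3}$ and any crossover operator, the limit distribution converges to one of the two equilibria, and no algorithm decides which. In another game it does not converge at all.

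## 1. Introduction

Holland's Genetic Algorithms [15] are used in economics to describe populations that learn by imitation and experiment (e.g., Axelrod [4] or Arifovic [2]). The payoff of a string then depends on what the other agents do. Dawid [9] called this an SDF-system, for State Depending Fitness, and studied it with the Markov model of Vose and Liepins [22] and Nix and Vose [19]. He determined the spectrum of the expected dynamics at every homogeneous state, as Vose and Wright [23] did for static fitness. He left open how the limit distribution divides its weight among these states, and conjectured that for small mutation probabilities it favors the stable ones.

This is the problem of long run equilibrium selection, and in the best known models it has an algorithmic solution. Kandori, Mailath, and Rob [16] and Young [24] reduce it to finding trees of least cost, and Fudenberg and Imhof [11] to a Markov chain on the homogeneous states. These authors let mutations vanish in a population of fixed size. The expected dynamics, on which Dawid's conjecture rests, describe populations so large that mutants are always present. This is closer to the setting of Foster and Young [10], and it is the case we consider.

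We obtain one positive and one negative answer. Suppose that the limit distribution does concentrate on homogeneous states. Then the logarithms of Dawid's eigenvalues along a schema of order $d$ have a nonpositive average, provided that $n\mu^d\to\infty$ (Proposition 1). For one point crossover the schema must be a block that crossover can leave intact. Averaging the growth rates of rare types is an idea from ecology (e.g., Schreiber, Benaïm, and Atchadé [21]). Related results for infinite populations without mutation are due to Chastain et al. [7], Meir and Parkes [17], and Piliouras and Schulman [20].

The negative answer is our main result. From any program we construct a two player game in which, for $n\ge\mu^{-l-3}$, the limit distribution displays the output of the program after about $\log_8\log(1/\mu)$ steps, provided the output is steady there (Proposition 6). Hence the long run equilibrium is undecidable, even if we are promised that it exists and is one of two given Nash equilibria (Corollary 2). It may also fail to exist (Corollary 3). The same games work for every crossover operator and without crossover. Their equilibria have one neutral direction, as in models of evolutionary drift [5], and their payoffs must be specified exactly.

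The closest earlier results concern the deterministic replicator dynamics. Andrade, Frongillo, and Piliouras [1] show that reachability from a given initial state is undecidable. Hirota [14] shows that basin probabilities can be noncomputable. Our process is noisy, has finitely many states, and forgets its initial state. Noise of a fixed size tends to make long run statistics computable (Braverman, Grigo, and Rojas [6]), although limits of vanishing noise can misbehave in infinite lattice systems (Chazottes and Hochman [8]). We use two known ideas: logarithms of frequencies move almost linearly near homogeneous states [12], and piecewise linear motions can simulate counter machines [3, 13]. What has to be added is a way to start the computation from every population and to stop it before its errors matter.

## 2. The Markov model

Let $\Omega=\{0,1\}^l$, and let $k(i)$ be the $i$th bit of the string $k$. A state $\phi$ lists the frequencies $\phi_k$ in a population of size $n$. The homogeneous state with $\phi_k=1$ is $e_k$. The fitness $f_k(\phi)$ is positive and continuous on the simplex, and proportional selection is given by
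$$\mathcal S(\phi)_k=\frac{f_k(\phi)\phi_k}{\sum_j f_j(\phi)\phi_j}.$$

To produce an offspring we draw two parents independently from $\mathcal S(\phi)$. The offspring takes the bits in a random set of positions from the first parent and the others from the second. A *crossover operator* is a distribution of this set. One point and uniform crossover with probability $\chi\in[0,1]$ are examples. Each bit is then flipped independently with probability $\mu\in(0,1/2)$. Let $\mathcal G(\phi)$ be the distribution of the result.

The next generation consists of $n$ independent draws from $\mathcal G(\phi)$. Since $\mathcal G(\phi)_k\ge\mu^l$, this Markov chain has a unique limit distribution $\nu_{n,\mu}$. Convergence of limit distributions always means weak convergence on the simplex.

For $\mu=0$ the linearization of $\mathcal G$ at $e_k$ has the eigenvalues $0$ and
$$\lambda(j,k)=\rho(j,k)\frac{f_j(e_k)}{f_k(e_k)},\qquad j\ne k, \tag{1}$$
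where $\rho(j,k)/2$ is the probability that the parents $j$ and $k$, in random order, produce $j$ [9, Propositions 1–3]. For uniform crossover, $\rho=1-\chi+\chi2^{1-w}$ if the strings differ in $w$ bits. For one point crossover, $\rho=1-\chi w/(l-1)$ if their outermost differences are $w$ positions apart. We put $\lambda(k,k)=1$.

A *game* is an SDF-system with $f_k(\phi)=\sum_j a(k,j)\phi_j$, where $a(k,j)>0$ is the payoff of $k$ against $j$. The state $e_k$ is a Nash equilibrium if $a(j,k)\le a(k,k)$ for all $j$. For rational payoffs and crossover probabilities, the entries of $\nu_{n,\mu}$ are computable rational functions of $\mu$. The limit $\mu\to0$ at fixed $n$ is therefore computable.

## 3. Stability on average

In this section we use one point or uniform crossover with $\chi>0$. A schema $H$ of order $d\ge1$ is the set of strings with prescribed bits at $d$ positions. Let $k^H$ be the result of writing these bits into $k$. For uniform crossover every schema is called *admissible*. For one point crossover we require that the fixed positions are consecutive, and that $d<l$ or $\chi<1$.

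**Proposition 1.** Let $H$ be admissible of order $d$. Suppose that along a sequence with $\mu\to0$ and $n\mu^d\to\infty$ the limit distribution converges to a distribution on the homogeneous states, with weights $\pi_k$. Then
$$\sum_{k\in\Omega}\pi_k\log\lambda(k^H,k)\le0. \tag{2}$$

**Proof.** Run the chain in stationarity, fix $\varepsilon\in(0,1/4)$, and put $U_k=\{\phi:\phi_k\ge1-\varepsilon\}$. Let $H_k$ consist of the strings in $H$ that agree with $k$ to the left of the first fixed position. Define
$$B_{t+1}=\begin{cases}\{k^H\}&\text{if }\phi^t\in U_k,\ \phi^{t-1}\in U_k,\\ H_k&\text{if }\phi^t\in U_k,\ \phi^{t-1}\notin U_k,\\ H&\text{if }\phi^t\text{ lies in no }U_k.\end{cases}$$
Let $N_t$ be the number of individuals of generation $t$ in $B_t$. We claim that
$$\mathcal G(\phi^t)(B_{t+1})\ge\max\{c_tN_t/n,\ c\mu^d\} \tag{3}$$
with $c_t=c$, a positive constant independent of $\varepsilon$, $n$, and $\mu$.

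For the first term, select a parent in $B_t$. In the third case it suffices that crossover passes on its fixed positions. In the second case mate it with $k$ and take the positions to the left of the fixed ones from $k$. In the first case $B_t\subset H_k$, and mating with $k$ supplies the remaining free positions. Admissibility gives each of these crossovers positive probability. For the second term, at most $d$ mutations lead from any string into $H$, and from $k$ to $k^H$.

If $\phi^{t-2},\phi^{t-1},\phi^t$ all lie in $U_k$, then $B_t=B_{t+1}=\{k^H\}$. Counting only matings of $k^H$ with $k$, we may then take $c_t=(1-\eta)\lambda(k^H,k)$ in (3), where $\eta\to0$ as $\varepsilon,\mu\to0$. This event has probability tending to $\pi_k$, because $n\to\infty$, $\mathcal G$ is continuous, and $e_k$ is fixed for $\mu=0$.

The maximum in (3) is at least the average of its terms with weights $1-\varepsilon$ and $\varepsilon$. As $n\mu^d\to\infty$, eventually
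$$n\,\mathcal G(\phi^t)(B_{t+1})\ge(1-\varepsilon)c_t(N_t+1).$$
A binomial variable $N$ with parameters $n,p$ satisfies $E[1/(N+1)]\le1/(np)$, and hence $E\log(N+1)\ge\log(np)$. By stationarity,
$$0=E\log\frac{N_{t+1}+1}{N_t+1}\ge\log(1-\varepsilon)+E\log c_t.$$
Passing to the limit and then letting $\varepsilon\to0$ gives (2). ■

Thus no admissible schema can have an average advantage exceeding its losses through crossover. For a single state we recover the weak form of Dawid's conditions.

**Corollary 1.** If $\mu\to0$, $n\mu^l\to\infty$, and the limit distribution converges to the point mass at $e_k$, then $\lambda(j,k)\le1$ for all $j$.

**Proof.** For $j\ne k$, let $H$ prescribe the bits of $j$ on the shortest block containing all differences from $k$. If $H$ is admissible, apply (2). Otherwise $\lambda(j,k)=0$. ■

## 4. A game that runs a program

A *counter machine* has finitely many states and $m$ counters $b_1,\dots,b_m\ge0$, whose initial values $b_i^0$ are its input. In each step the state $Q$ changes every counter by $-1$, $0$, or $1$. The new state is $\mathrm{next}(Q,Z)$, where $Z_i=1$ if $b_i$ was zero before the change and $Z_i=0$ otherwise. We assume that a zero counter is never decreased. We also assume that the initial state occurs only once, changes no counter, and has a fixed successor. Each state has an output $\mathrm{out}(Q)\in\{0,1\}$, and $o_K$ denotes the output in step $K$. Halting means remaining forever in one idle state.

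Given a machine and its input, we construct a game of the form
$$a(k,j)=\exp\sum_{i=1}^l g_i(j)\bigl(k(i)-j(i)\bigr). \tag{4}$$
We call $g_i(j)$ the *drift* that the string $j$ gives to bit $i$. A positive drift favors the value 1. A small number $\sigma>0$ will be chosen below.

The bits at positions $1$ and $l$ form a *clock*. Their values $00,10,11,01$ are the *types* $0,1,2,3$, counted modulo 4. The *next bit* of type $c$ is the bit in which it differs from $c+1$, and the other clock bit is its *last bit*. A string of type $c$ gives its last bit a drift of size $\log2$ toward the present value. It gives its next bit a drift of size $\sigma_c$ toward the opposite value, where $\sigma_0=0$ and $\sigma_1=\sigma_2=\sigma_3=\sigma$.

All other bits are *machine bits*:

- $R_1,R_2$ indicate the *phase*, which is I, II, III, IV for the values $00,10,11,01$.
- $X_i,Y_i,Z_i$ serve counter $i$, and $X_0,Y_0$ form a timer.
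- The words $Q,Q'$ code machine states. The zero word and all unused words code the initial state.
- $O$ is the output, $W$ is a warning, and $E$ marks the end.

A *velocity* $v$ means the drift $\sigma v$. To *set* a bit to 1 or 0 is to give it velocity $100$ or $-100$. To *keep* it is to set it to its value in $j$. A string $j$ acts on the machine bits by the first of the following rules that applies, all conditions being read from $j$.

1. If the type is not 0, set all machine bits to 0.
2. If $E=1$, set $W$ and $E$ to 1, keep $O$, and set all other machine bits to 0.
3. Otherwise, the target of $R_1$ is $1-R_2$ and the target of $R_2$ is $R_1$. Keep a phase bit that equals its target, and otherwise give it velocity $\pm1$ toward its target. If $W=0$, set $O$ to $\mathrm{out}(Q)$ and $E$ to 0. If $W=1$, keep $O$ and give $E$ velocity $1/20$. The remaining bits follow the table, in which numbers are velocities.

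| Bit | I | II | III | IV |
|---|---|---|---|---|
| $X_i$ | $0$ | $2$ | set to 0 | $2\theta_i'$ if $Y_i=0$, else $0$ |
| $Y_i$ | set to 0 | $2\theta_i$ if $X_i=0$, else $0$ | $0$ | $2$ |
| $Z_i$ | set to 0 | $12$ if $X_i=0$, else keep | keep | keep |
| $Q'$ | keep | keep | set to $\mathrm{next}(Q,Z)$ | keep |
| $Q$ | keep | keep | keep | set to $Q'$ |
| $W$ | keep | keep | keep | $200$ if $Y_0=0$, else keep |

For the timer, $\theta_0=1$ and $\theta_0'=8$. For a counter, $\theta_i'=1$, and $\theta_i$ is $1/2$, $1$, or $2$ according as the state $Q$ increases, preserves, or decreases $b_i$. In the initial state we use instead $\theta_i=2^{-b_i^0-2}$.

Let $s\le10^{-4}$ be a positive rational constant, independent of the machine, which will be fixed in Proposition 3. Put $\sigma=N\log(1+1/N')$, where $N$ is a common denominator of the velocities. Choose the integer $N'$ so large that the absolute drifts given by any string, apart from the one of size $\log2$, sum to at most $s$. The payoffs (4) are then rational and lie in $[e^{-s}/2,e^s]$. Multiplication by a common denominator makes them integers and does not change the GA.

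For $o\in\{0,1\}$ let $k^o$ be the string with $W=E=1$, $O=o$, and all other bits 0. Every term in the exponent of $a(k,k^o)$ is nonpositive, so $e_{k^0}$ and $e_{k^1}$ are Nash equilibria. They are not strict, since $\sigma_0=0$.

The clock will circle through its types and spend almost all the time at type 0. The other types erase the machine. At type 0 the machine computes, storing its counters in the logarithms of small frequencies, until the timer stops it. The population then rests at $k^0$ or $k^1$.

From now on $L=\log(1/\mu)$ and $\mu$ is small. Asymptotic notation refers to $\mu\to0$. It may depend on the game, but not on $n$ or the crossover operator. We call a transition *typical* if
$$e^{-\mu}\le\phi_k^{t+1}/\mathcal G(\phi^t)_k\le e^{\mu}\qquad\text{for all }k.$$

Since the bits need not be independent in the population, we follow each bit in all backgrounds at once. Consider the numbers $\log(\phi_{k'}/\phi_k)$, where $k'$ arises from $k$ by changing bit $i$ from 0 to 1. Let $x^-$ be the smallest and $x^+$ the largest. The logarithm of the odds of the value 1 in the whole population lies between them. The bit is *at* $x\pm e$ if $[x^-,x^+]\subset[x-e,x+e]$. It is *saturated* at 1 or 0 if it is at $L\pm O(1)$ or $-L\pm O(1)$.

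The *mass* of a set of strings in a period is the sum of its frequencies over the generations of the period. A statement holds *up to mass* $M$ if the strings violating it have mass at most $M$.

**Proposition 2.** Consider at most $1/(4\mu)$ typical transitions, preceded by a typical transition. The following statements hold, and so do those with the values 0 and 1 exchanged.

(a) Put
$$h(x)=\log\frac{(1-\mu)e^x+\mu}{1-\mu+\mu e^x}.$$
After one transition the interval $[x^-,x^+]$ is contained in
$$[\,h(x^-+\gamma^-)-2\mu,\ h(x^++\gamma^+)+2\mu\,].$$
Each of $\gamma^\pm$ has the form $\log\sum_j\omega_je^{g_i(j)}$ for a probability vector with $\phi_j/3\le\omega_j\le3\phi_j$. In particular $|x^\pm|\le L+1$, and the interval expands by $O(1)$ per generation at most.

(b) Let $g$ be a constant. Define $\xi(t)$ by truncating $\xi(0)+gt$ to $[-L,L]$ if $g\ne0$, and by $\xi(t)=\log(e^{\xi(0)}+t\mu)$ if $g=0$ and $\xi(0)\le0$. If $g_i(j)\le g$ up to mass $M$ and $x^+(0)\le\xi(0)$, then $x^+(t)\le\xi(t)+O(M+1)$. The corresponding lower bound holds for $x^-$. Here $|\xi(0)|\le L+1$.

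(c) Suppose $x^+(0)\le-L/5$ and, up to mass $o(L)$, the strings with $j(i)=0$ have $g_i(j)\le0$. Then for at most $L^2$ generations the value 1 has mass $o(1)$.

(d) Suppose the bit is saturated at 0 and all strings with $j(i)=0$ have $g_i(j)\le g$, where $g>0$. Then the value 1 has mass at most $1/2$ in the first $L/g-O(1)$ generations.

**Proof.** (a) Selection multiplies $\phi_{k'}/\phi_k$ by $\sum_j\omega_je^{g_i(j)}$, where $\omega_j=a(k,j)\phi_j/f_k(\phi)$. The bounds on the payoffs give the bounds on $\omega_j$.

For a fixed crossover set, the probability of an offspring is a product of two marginals of $\mathcal S(\phi)$. Only one of them involves bit $i$. A ratio of sums lies between the extreme ratios of corresponding terms, so crossover does not enlarge the interval. Neither does mutation of the other bits. Mutation of bit $i$ applies the increasing function $h$, and typical sampling adds at most $2\mu$. Finally $|h|\le L$, and $h$ moves $x$ toward 0 by at most $2e^{|x|-L}$.

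(b) In each generation $\gamma^+$ exceeds $g$ by at most a constant times the frequency of the exceptions. Since $0<h'<1$, we may compare with the iteration $x\mapsto h(x+g)$, at a total error $O(M+1)$.

For $g>0$ this iteration gains at least $g/2$ per generation until it is within a constant of $L$, where it stays. On the way the corrections $2e^{|x|-L}$ have a bounded sum. The case $g<0$ is symmetric. For $g=0$, the $t$th iterate of $h$ is $h$ with $\mu$ replaced by $(1-(1-2\mu)^t)/2\in[t\mu/2,t\mu]$. This gives the formula. Lower bounds follow in the same way.

(c) As long as $x^+\le-L/10$, the value 1 has mass at most $L^2e^{-L/10}$. Part (b) with $g=0$ then gives $x^+\le-L/5+o(L)$ one generation later.

(d) As long as the mass is at most $1/2$, part (b) gives $x^+(t)\le-L+gt+C$ for a constant $C$. The sum of $e^{-L+gt+C}$ over $t\le L/g-C'$ is at most $1/2$ if $C'$ is large. ■

Part (b) uses its hypothesis only through the bound on $\gamma^\pm$, and we will also apply it when such a bound is known directly.

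We next show that the clock cannot get stuck in a mixture of types. Let $\psi_0,\dots,\psi_3$ be the frequencies of the types and put
$$V=\max\{\psi_0\psi_2,\ \psi_1\psi_3\}.$$
Thus $V=0$ means that at most two adjacent types are present.

**Proposition 3.** The constant $s$ can be chosen so that $\nu_{n,\mu}\{V>1/32\}\to0$ as $n\to\infty$ and $\mu\to0$, uniformly in the crossover operator. A typical transition from a state with $V\le1/32$ satisfies
$$V^{t+1}\le0.93\,V^t+O(\mu). \tag{5}$$

**Proof.** Put $u=\psi_0-\psi_2$, $v=\psi_1-\psi_3$, $\alpha=\psi_0+\psi_2$, and $\beta=1-\alpha$. Within factors $e^{\pm s}$, the fitness of a string of type $c$ and the mean fitness are
$$F_c=1-\frac{\psi_{c+1}+\psi_{c+2}}2,\qquad \bar F=\frac{3+u^2+v^2}4. \tag{6}$$
Let $r\in[0,1]$ be the probability that crossover separates the clock bits. Crossover subtracts $r\Delta$ from $\psi_0$ and $\psi_2$ and adds it to $\psi_1$ and $\psi_3$, where $\Delta=\psi_0\psi_2-\psi_1\psi_3$. It preserves $u$ and $v$, multiplies $\Delta$ by $1-r$, and lowers $V$ by at least $r^2\Delta^2$.

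Since $F_c+F_{c+2}=3/2$, selection multiplies $V$ by at most $e^{4s}(3/(4\bar F))^2$. From $4V=\max\{\alpha^2-u^2,\beta^2-v^2\}$ we see that $V\le1/32$ implies $u^2+v^2\ge1/8$. This proves (5), and the same bound for the expected next state. By Hoeffding's inequality, the chance of leaving $\{V\le1/32\}$ in one transition is at most $8e^{-c_0n}$, with $c_0=2\cdot10^{-6}$.

Now let $\mathcal F_r$ be the deterministic map on type frequencies given by selection with (6) followed by crossover. We claim that $V\to0$ on every orbit with $(u,v)\ne(0,0)$. The map satisfies
$$u'=\frac{3u+\alpha(u-v)}{3+u^2+v^2},\qquad v'=\frac{3v+\beta(u+v)}{3+u^2+v^2},$$
so $(u,v)$ never becomes zero. Suppose that the nonincreasing sequence $V$ has a positive limit. This limit is less than $1/4$, and both $(u,v)$ and $r\Delta$ tend to zero. Hence the increments of $\alpha$ tend to zero, while $\max\{\alpha,\beta\}$ converges to a number less than 1. So $\alpha$ has a limit $\alpha^*\in(0,1)$. But then the increment of $u^2/\alpha^*+v^2/(1-\alpha^*)$ is at least $(2/3-o(1))(u^2+v^2)$. This contradicts $(u,v)\to0$ and proves the claim.

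Let $D$ denote relative entropy. The open sets $\{\psi:D(\psi^\circ\|\psi)<c_0/4\}$, with $\psi^\circ$ ranging over the points with $(u,v)\ne(0,0)$, cover the simplex. Indeed, if $u=v=0$ we can shift a little frequency between two opposite types that are present. Choose a finite subcover.

By the claim and compactness in $r$, there is a $T$ such that $V(\mathcal F_r^T\psi^\circ)<1/64$ for all chosen $\psi^\circ$ and all $r$. The expected type frequencies of the GA differ from $\mathcal F_r(\psi)$ by at most an absolute constant times $s+\mu$, and the maps $\mathcal F_r$ are uniformly Lipschitz. Fix $s$ so small that, for large $n$ and small $\mu$, the GA started near $\psi^\circ$ has $V\le1/32$ after $T$ generations with probability at least $1/2$.

A multinomial sample from $\psi$ equals a feasible frequency vector $\psi'$ with probability at least $(n+1)^{-4}e^{-nD(\psi'\|\psi)}$. Take for $\psi'$ a rounding of a suitable $\psi^\circ$ with the same support. It follows that from every state the GA reaches $\{V\le1/32\}$ within $T+1$ generations with probability at least $e^{-c_0n/2}$, for large $n$. In stationarity, entries into this set are as frequent as exits. Therefore
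$$\nu_{n,\mu}\{V>1/32\}\,e^{-c_0n/2}\le8(T+1)e^{-c_0n}.\qquad\blacksquare$$

**Proposition 4.** Suppose that $V\le1/32$ initially and that all transitions are typical. After $O(\sqrt{L/\mu})$ generations, time divides into *stages* whose labels run cyclically through $0,1,2,3$, with the following properties.

(a) A stage with label 1, 2, or 3 lasts $L/\sigma+O(1)$ generations. In a stage 3, type 0 has mass $O(1)$.

(b) A stage 0 lasts between $\mu^{-1/2}/7$ and $O(\sqrt{L/\mu})$ generations. The types other than 0 have mass $O(1)$ in its first $L^2$ generations and mass $O(L)$ in the whole stage. Their frequency is at most $1/15$, except in the last $O(1)$ generations.

**Proof.** By (5), $V=O(\mu)$ after $O(L)$ generations. Two adjacent types then have total frequency $1-O(\sqrt\mu)$. For a type $c$ let
$$p=\psi_{c+1}+\psi_{c+2},\qquad q=\psi_{c+2}+\psi_{c+3}.$$
These are the frequencies of strings that differ from $c$ in its next and in its last bit, and crossover does not change them. A stage with label $c$ starts at a generation with $q\le1/50$ and ends when first $\psi_c\le1/100$. Rename the values of the clock bits so that $c$ reads $00$. The drifts are then as follows.

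| Given by type | $c$ | $c+1$ | $c+2$ | $c+3$ |
|---|---|---|---|---|
| to the next bit of $c$ | $\sigma_c$ | $\log2$ | $-\sigma_{c+2}$ | $-\log2$ |
| to the last bit of $c$ | $-\log2$ | $\sigma_{c+1}$ | $\log2$ | $-\sigma_{c+3}$ |

During the stage $\psi_{c+2}\le100V=O(\mu)$. By (6), type $c+3$ has relative fitness less than $0.7$ while $q\le1/50$. So $q$ stays at most $1/50$ and, with time counted from the start of the stage,
$$q(t)=O(0.7^t+\mu). \tag{7}$$

*Every stage ends.* For the next bit, Jensen's inequality gives $\gamma^-\ge p/5-O(q)$. Also $x^-\le\log99$ during the stage, so mutation lowers $x^-$ by only $O(\mu)$ per generation. Over the first $t\le\mu^{-3/4}$ generations we obtain
$$\sum p=O(L). \tag{8}$$
On the other hand, Proposition 2(b) with $g=0$ shows that $p(t)$ is at least a constant times $t\mu$. Hence the stage lasts $O(\sqrt{L/\mu})$ generations.

At its end $\psi_{c+1}\ge0.97$, so $\psi_{c+3}=O(\mu)$ and a stage with label $c+1$ starts. If the old stage had positive length, $\psi_c$ is still at least $1/400$, so also $\psi_{c+2}=O(\mu)$. Thus every stage from the third on starts with $p=O(\mu)$.

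*The clock bits saturate.* In such a stage each transition multiplies $p$ by at most $\exp(2s+O(p+q))$ and adds $O(\mu)$. Hence $p\le\sqrt\mu$ for $3L$ generations, during which the type is $c$ up to mass $O(1)$. As $3\log2>2$, the last bit saturates. It stays saturated to the end of the stage, because $\psi_c>1/100$ gives
$$e^{\gamma^+}\le1-\frac1{600}+2\sigma+O(\mu)<0.999.$$
So from the fourth stage on, the next bit is saturated at the start of the stage.

For $c\ne0$, Proposition 2(d) now gives $\sum p\le1/2$ until time $L/\sigma-O(1)$. The drift of the next bit is at least $\sigma$ up to mass $O(1)$, so Proposition 2(b) ends the stage by time $L/\sigma+O(1)$. This proves (a).

For $c=0$, the number $y=e^{x^+}$ belonging to the next bit satisfies $p\le y$ and $y'\le e^{2\mu}(y+3y^2+2\mu)$. By induction, $p\le O(\mu)+3t\mu$ for $t\le\mu^{-1/2}/7$. With (7) and (8), this gives the bounds on length and mass. Finally, once $p>1/25$ we have $q=O(\mu)$, and by (6) the odds $p/(1-p)$ grow by a factor of at least $1.01$ per generation. The stage then ends within $O(1)$ generations. ■

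It remains to follow the machine through a stage 0. Let $\kappa=\kappa(\mu)$ be the least integer with
$$8^{\kappa-1}\log L\ge L/50. \tag{9}$$

**Proposition 5.** In the situation of Proposition 4, consider a stage 0 that follows a stage 3. Suppose that $o_{\kappa-2}=o_{\kappa-1}=o_\kappa=o_{\kappa+1}=o$. Then all machine bits are saturated at their values in $k^o$ throughout the stage, except in its first $L^2$ and last $O(1)$ generations.

**Proof.** By rule 1 and Proposition 4(a), all machine bits start saturated at 0. In the first $L^2$ generations, rule 1 applies only to mass $O(1)$. We call four consecutive phases a *step*, and argue by induction over the steps $K\le\kappa$.

We will see that $E$ is saturated at 0 at the start of each step $K\le\kappa-1$. By Proposition 2(d) it is then 0 up to mass $1/2$ for $20L/\sigma-O(1)$ generations. This covers that step and the next, so rule 3 applies up to mass $O(1)$ in each step $K\le\kappa$.

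*The phases.* We show that the $J$th change of phase takes place in a window of generations $JL/\sigma\pm O(J)$, and that between two windows the phase is correct up to mass $O(1)$. Suppose, for example, that $R_1$ changes to 1 in the window $[t_1,t_2]$. The inductive assumption is that $R_2$ is saturated at 0 at time $t_1$, and that $R_1$ has $x^-\ge0$ at time $t_2$.

By Proposition 2(d), $R_2=0$ up to mass $1/2$ until a time $t_1'=t_1+L/\sigma-O(1)$. So $R_1$ has velocity at least 1 on $[t_2,t_1']$, up to mass $O(1)$. It therefore equals 1 up to mass $O(1)$, is kept, and is saturated at time $t_1'$. It stays above $L/2$ for any further $o(L)$ generations. Hence $R_2$ has velocity at least 1 from $t_2$ on, up to mass $O(1)$, and reaches $x^-\ge0$ by a time $t_2'=t_2+L/\sigma+O(1)$.

This is the inductive assumption for the window $[t_1',t_2']$. The other changes are symmetric, and the induction starts with $t_1=t_2=0$.

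The windows contribute mass $O(K)$ to step $K$. By Proposition 2(b), a bit that is set during a phase ends within $O(K)$ of saturation. By Proposition 2(c), a bit at distance at least $L/5$ from 0 that is kept behaves as if it were set to its value.

*Transfers.* Suppose a bit $X$ starts a phase at $-d\pm e$, with $e<d\le L$ and $e=o(L)$, and has velocity 2. Suppose $Y$ starts within $O(K)$ of $-L$ and has velocity $2\theta$ if $X=0$, and velocity 0 otherwise. Up to mass $O(K)$, the value of $X$ is 0 before time $(d-e)/(2\sigma)$ and 1 after time $(d+e)/(2\sigma)$. In between, the velocity of $Y$ lies in $[0,2\theta]$. By Proposition 2(b), $Y$ ends at
$$-L+\theta d\pm\bigl(\theta e+O(K)\bigr), \tag{10}$$
provided this interval lies in $[-L+\log L,0]$. In that range, waiting $O(L)$ generations with velocity 0 adds only $O(K)$ to the error.

*Counters and timer.* In phase I of the first step, mutation carries every $X_i$ to $-L+\log L\pm O(1)$. In each step, phase II transfers $X_i$ to $Y_i$, phase III erases $X_i$, phase IV transfers $Y_i$ back, and the next phase I erases $Y_i$. Applying (10) twice, we find that a counter bit moves from $-d$ to $-\theta_id$. The timer moves from $-L+\tau$ through $Y_0$ at $-\tau$ to $-L+8\tau$.

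At the end of phase I of step $K\ge2$, therefore,
$$X_i\text{ is at }-2^{-b_i-2}L\pm e_K,\qquad X_0\text{ is at }-L+\tau_K\pm e_K',$$
where $b_i$ is the current counter value and $\tau_K=8^{K-1}\log L$. The errors satisfy
$$e_{K+1}\le2e_K+O(K),\qquad e'_{K+1}\le8e'_K+O(K),$$
with $e_1=O(\log L)$ and $e_1'=O(1)$. By (9), $2^\kappa=O(L^{1/3})$. So $e_K=O(L^{1/3}\log L)$, whereas $2^{-b_i-2}L$ lies between a constant times $L^{2/3}$ and $L/4$. Also $e_K'=O(8^K)=o(\tau_K)$ and $\tau_K\le8L/50$. These bounds justify every use of (10). The position of $X_0$ after phase III of step $\kappa$ will not be needed.

*The program.* For $K\ge2$, while $X_i=0$ in phase II, the bit $Z_i$ rises by $6\cdot2^{-b_i-2}L+o(L)$. It reaches $L/2+o(L)$ if $b_i=0$, and at most $-L/4+o(L)$ otherwise. It is then kept at the correct value of the zero test. In the first step it rises to 1, which does not affect the successor state. So phase III writes the correct new state into $Q'$, and phase IV copies it into $Q$. The changing bits of $Q$ cross 0 within $O(K)$ generations of each other, so $Q$ codes the old or the new state up to mass $O(K)$.

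*Stopping.* In phase IV the bit $W$ rises by $100\tau_K+o(L)$, unless it saturates first. For $K\le\kappa-2$ this is at most $L/4+o(L)$, and $W$ is then kept and returns. Thus $W=0$ up to mass $o(1)$, and $E$ ends the step saturated at 0, as was required above. Moreover $O$ is set to the output. It ends step $\kappa-2$ within $o(L)$ of saturation at $o$.

We make no claim about $W$ in step $\kappa-1$. In that step and the next, up to mass $O(\kappa)$, every string either keeps $O$ or sets it to $o$. By Proposition 2(c), $O$ retains this value.

In step $\kappa$ we have $100\tau_\kappa\ge2L$, so $W$ rises to $L-o(L)$ wherever it started. Every string of type 0 with $W=1$ drives $W$ upward, keeps $O$, and gives $E$ velocity at least $1/20$. Whatever the other bits do, $W$ and $O$ therefore retain their values, and $E$ saturates at 1 within $O(L)$ generations. Rule 2 then saturates all machine bits at their values in $k^o$. All this has taken $O(L\log L)$ generations.

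*Resting.* While the machine bits stay at distance at least $L/2$ from 0, the strings with a wrong machine bit have frequency $O(\sqrt\mu)$. All other strings drive the machine bits of value 0 downward. They give those of value 1 the velocity $100$ if their type is 0, and $-100$ otherwise. If the other types have frequency at most $1/15$, their weight under $\omega$ is at most $1/5$, and Jensen's inequality gives $\gamma^-\ge50\sigma$ for these bits. So saturation persists, by Proposition 4(b), until the last $O(1)$ generations. ■

## 5. The long run equilibrium

We can now determine the limit distribution of the constructed game.

**Proposition 6.** For every counter machine with given input and every $\delta>0$, there is a $\mu_0>0$ such that its game has the following property. Let $\mu<\mu_0$ and $n\ge\mu^{-l-3}$, and let the crossover operator be arbitrary. If the machine has the same output $o$ in the steps $\kappa(\mu)-2,\dots,\kappa(\mu)+1$, then
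$$\nu_{n,\mu}\{\phi:\phi_{k^o}\ge1-\delta\}\ge1-\delta.$$

**Proof.** Start the chain in its limit distribution and run it for $\lceil1/\mu\rceil$ generations. Since $\mathcal G(\phi)_k\ge\mu^l$, Chernoff's bound shows that a transition fails to be typical with probability at most
$$2^{l+1}\exp(-n\mu^{l+2}/12)\le2^{l+1}e^{-1/(12\mu)}.$$
By this and Proposition 3, the assumptions of Proposition 4 hold for the entire run with probability $1-o(1)$.

All but $O(\sqrt{L/\mu})=o(1/\mu)$ generations of such a run belong to complete cycles of stages $1,2,3,0$. Each cycle lasts at least $\mu^{-1/2}/7$ generations. By Propositions 4 and 5, only $O(L^2+L/\delta)$ of them have $\phi_{k^o}<1-\delta$. The expected fraction of these generations in the run therefore tends to zero. By stationarity it equals $\nu_{n,\mu}\{\phi_{k^o}<1-\delta\}$. ■

There is no upper bound on $n$ in Proposition 6. Its consequences thus apply both to populations of polynomial size in $1/\mu$ and to the limit in which $n\to\infty$ is taken first.

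**Corollary 2.** There are a string length $l$, two strings $k^0,k^1$, and a computable sequence of games with positive integer payoffs, such that:

1. The states $e_{k^0}$ and $e_{k^1}$ are Nash equilibria of every game in the sequence.
2. In each game, as $\mu\to0$ with $n\ge\mu^{-l-3}$, the limit distribution converges to the point mass at one of them. The limit is the same for all crossover operators.
3. No algorithm decides, for every game in the sequence, which of the two it is.

**Proof.** There is a counter machine whose set of halting inputs is undecidable (Minsky [18]). Give the halting state the output 1 and all other states the output 0. The input affects the payoffs of our game, but not $l$, $k^0$, or $k^1$. Since $\kappa(\mu)\to\infty$, Proposition 6 gives the limit $e_{k^1}$ if the machine halts and $e_{k^0}$ if it does not. ■

In particular the limiting weight of a homogeneous state cannot be computed even to within $1/3$. Nor can the existence of the limit be taken for granted.

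**Corollary 3.** There are a game with positive integer payoffs and two sequences of mutation probabilities tending to zero, along which the limit distribution converges to the point masses at two different Nash equilibria. This holds for all $n\ge\mu^{-l-3}$ and all crossover operators.

**Proof.** Take a machine whose output alternates between four zeros and four ones. The function $\kappa(\mu)$ takes every sufficiently large integer value, so Proposition 6 applies. ■

The selected states are unstable for the expected dynamics with $\mu=0$. Indeed, let $j$ be $k^o$ with its first bit flipped. In a population containing only these two strings, crossover has no effect, and $f_j=1$ while $f_{k^o}=1-\phi_j/2$. Any positive frequency of $j$ therefore grows to 1. So an unstable homogeneous state can receive all the weight, contrary to the conjecture in [9] when it is read for large populations. The largest eigenvalue at $e_{k^o}$ is exactly 1, which is the most that Corollary 1 permits.

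## 6. Conclusion

For large populations and rare mutations, local stability analysis constrains the long run behavior of a GA but cannot determine it. If the limit distribution concentrates on homogeneous states, their weights obey the averaged inequalities (2) under the conditions of Proposition 1. For $n\ge\mu^{-l-3}$, however, no algorithm finds the limiting weights, even for two player games on strings of one fixed length. The tree and embedded chain methods for populations of fixed size thus have no general counterpart in this limit. Since crossover may be absent, this also applies to the Wright–Fisher process with bitwise mutation.

Our games are constructed for the purpose. They use a neutral deviation from equilibrium and exact relations among payoffs, and we make no claim that the result survives perturbations of the payoffs. It remains open whether selection among strict equilibria is undecidable, and whether undecidability persists for all populations with $n\mu\to\infty$.

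## References

[1] G. P. Andrade, R. Frongillo, and G. Piliouras, "No-Regret Learning in Games is Turing Complete," arXiv:2202.11871 (2022).

[2] J. Arifovic, "Genetic Algorithm Learning and the Cobweb Model," *Journal of Economic Dynamics and Control*, **18** (1994) 3–28.

[3] E. Asarin, O. Maler, and A. Pnueli, "Reachability Analysis of Dynamical Systems Having Piecewise-Constant Derivatives," *Theoretical Computer Science*, **138** (1995) 35–65.

[4] R. Axelrod, "The Evolution of Strategies in the Iterated Prisoner's Dilemma," in *Genetic Algorithms and Simulated Annealing*, edited by L. Davis (Morgan Kaufmann, 1987), 32–41.

[5] K. Binmore and L. Samuelson, "Evolutionary Drift and Equilibrium Selection," *Review of Economic Studies*, **66** (1999) 363–393.

[6] M. Braverman, A. Grigo, and C. Rojas, "Noise vs Computational Intractability in Dynamics," in *Innovations in Theoretical Computer Science* (ACM, 2012), 128–141.

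[7] E. Chastain, A. Livnat, C. Papadimitriou, and U. Vazirani, "Algorithms, Games, and Evolution," *Proceedings of the National Academy of Sciences*, **111** (2014) 10620–10623.

[8] J.-R. Chazottes and M. Hochman, "On the Zero-Temperature Limit of Gibbs States," *Communications in Mathematical Physics*, **297** (2010) 265–281.

[9] H. Dawid, "A Markov Chain Analysis of Genetic Algorithms with a State Dependent Fitness Function," *Complex Systems*, **8** (1994) 407–417.

[10] D. Foster and H. P. Young, "Stochastic Evolutionary Game Dynamics," *Theoretical Population Biology*, **38** (1990) 219–232.

[11] D. Fudenberg and L. A. Imhof, "Imitation Processes with Small Mutations," *Journal of Economic Theory*, **131** (2006) 251–262.

[12] A. Gaunersdorfer and J. Hofbauer, "Fictitious Play, Shapley Polygons, and the Replicator Equation," *Games and Economic Behavior*, **11** (1995) 279–303.

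[13] T. A. Henzinger, P. W. Kopke, A. Puri, and P. Varaiya, "What's Decidable about Hybrid Automata?" *Journal of Computer and System Sciences*, **57** (1998) 94–124.

[14] D. Hirota, "When Basin Probabilities Become Noncomputable in Replicator Dynamics," arXiv:2612.02944 (2026).

[15] J. H. Holland, *Adaptation in Natural and Artificial Systems* (University of Michigan Press, 1975).

[16] M. Kandori, G. J. Mailath, and R. Rob, "Learning, Mutation, and Long Run Equilibria in Games," *Econometrica*, **61** (1993) 29–56.

[17] R. Meir and D. C. Parkes, "On Sex, Evolution, and the Multiplicative Weights Update Algorithm," in *Proceedings of AAMAS* (2015), 929–937.

[18] M. L. Minsky, *Computation: Finite and Infinite Machines* (Prentice-Hall, 1967).

[19] A. E. Nix and M. D. Vose, "Modeling Genetic Algorithms with Markov Chains," *Annals of Mathematics and Artificial Intelligence*, **5** (1992) 79–88.

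[20] G. Piliouras and L. J. Schulman, "Learning Dynamics and the Co-Evolution of Competing Sexual Species," arXiv:1711.06879 (2017).

[21] S. J. Schreiber, M. Benaïm, and K. A. S. Atchadé, "Persistence in Fluctuating Environments," *Journal of Mathematical Biology*, **62** (2011) 655–683.

[22] M. D. Vose and G. E. Liepins, "Punctuated Equilibria in Genetic Search," *Complex Systems*, **5** (1991) 31–44.

[23] M. D. Vose and A. H. Wright, "Stability of Vertex Fixed Points and Applications," in *Foundations of Genetic Algorithms 3* (Morgan Kaufmann, 1995).

[24] H. P. Young, "The Evolution of Conventions," *Econometrica*, **61** (1993) 57–84.
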